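# A Short Proof of the Implicit Bias of Gradient Descent on Continual Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit sequential gradient descent (GD), which trains a linear classifier by taking a fixed number of steps on each arriving task. Jung, Cho and Yun (2025) showed that, on jointly separable tasks in cyclic or random order, its iterates stay within bounded distance of $\ln(t)\hat w$, where $\hat w$ is the joint max-margin solution. We prove this theorem from two short lemmas and a telescoping sum. The argument needs no descent lemma, no prior proof that the loss converges, and no convexity. It also allows a larger learning rate, independent of the number of tasks, the number of steps per task, and the margin. With a few more lines, it gives directional convergence on degenerate datasets and, for the logistic loss, at every constant learning rate.

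## 1 Introduction

In continual learning, a model is trained on one task at a time, and progress on the current task can undo what was learned earlier. Linear classification on recurring, jointly separable tasks is a basic model of this interference. Evron et al. (2023) studied it for weakly regularized training, which they related to successive projections. These projections converge to a classifier that solves all tasks, but its margin need not be the largest possible.

Our starting point is the main theorem of Jung, Cho and Yun (2025), cited below as JCY. They run $K$ unregularized GD steps per task and show that the iterates in stage $t$ satisfy
$$w^{(t)}_k=\ln(t)\,\hat w+O(1).$$
Thus the algorithm finds the *joint* max-margin direction, although each update sees only one task.

Their proof, the only one we know of, follows Soudry et al. (2018) and Nacson et al. (2019). It first establishes descent of the joint loss over each cycle, so that all margins diverge and the steps are square-summable. It then controls the squared norm of a corrected residual by a case analysis. Appendix B gives a closer comparison.

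We observe that **the exponential tail of the loss is needed only at a comparison point**. Suppose that $u$ has large margins and $w$ is arbitrary. Apply a GD step for the actual loss to $w$, and a GD step for the exponential loss to $u$. Then the distance between the two points grows by a negligible amount at most. The explicit curve $\ln(j)\hat w+z$ has large margins, and for a suitable $z$ it follows the exponential-loss dynamics from cycle $j$ to cycle $j+1$ up to a summable error. Every trajectory therefore stays within bounded distance of this curve.

The curve is due to Soudry et al. (2018), and comparing exact and approximate orbits of nonexpansive maps is a classical technique (see Appendix A). Our contribution is to combine them through a scalar inequality that also holds for nonconvex losses.

### 1.1 Summary of Contributions

- Section 3 treats cyclic ordering. Our Theorem 3.1 contains Theorem 3.2 of JCY and has a weaker learning rate condition. Its entire proof is Appendix C.
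- Section 4 obtains the random-order counterpart, Theorem 4.2 of JCY, from the same two lemmas.
- Section 5 addresses two questions raised by JCY. Directional convergence holds without their non-degeneracy assumption, and the logistic loss needs no bound on the learning rate. The main proof does not use these extensions.

## 2 Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $[a:b]=\{a,\dots,b\}$. The matrix $X$ has the data points as columns, and $\sigma_{\max}$ is its largest singular value.

### 2.1 Continual Linear Binary Classification

A finite dataset $\{(x_i,y_i)\}_{i\in I}\subset\mathbb R^d\times\{\pm1\}$ is partitioned into $M$ tasks with index sets $I_0,\dots,I_{M-1}$. Replacing $x_i$ by $y_ix_i$, we take every label to be $+1$. For a differentiable loss $\ell$, the task losses and the joint loss are
$$\mathcal L_m(w)=\sum_{i\in I_m}\ell(x_i^\top w),\qquad \mathcal L(w)=\sum_{m=0}^{M-1}\mathcal L_m(w).$$
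Stage $t\ge0$ presents task $m_t$. Under **cyclic ordering**, $m_t=t\bmod M$. Under **random ordering**, the $m_t$ are independent and uniform on $[0:M-1]$.

### 2.2 Algorithm: Sequential Gradient Descent

Put $g=-\ell'$. A GD step on task $m$ with learning rate $\eta>0$ is the map
$$T_m(w)=w-\eta\nabla\mathcal L_m(w)=w+\eta\sum_{i\in I_m}g(x_i^\top w)\,x_i .$$
Given $K\ge1$ and an arbitrary initial point $w_0^{(0)}$, **sequential GD** computes
$$w^{(t)}_{k+1}=T_{m_t}\big(w^{(t)}_k\big)\quad(k\in[0:K-1]),\qquad w_0^{(t+1)}=w_K^{(t)}.$$

## 3 Cyclic Learning of Jointly Separable Tasks

### 3.1 Definitions and Assumptions

We use the four assumptions of JCY.

**Assumption 3.1 (Joint Separability).** Some $w\in\mathbb R^d$ has $x_i^\top w>0$ for all $i\in I$.

The **joint max-margin solution** $\hat w$ is the vector of least norm with $x_i^\top\hat w\ge1$ for all $i$. Its normalized margin is $\phi=1/\|\hat w\|$. The **support vectors** are indexed by $S=\{i:x_i^\top\hat w=1\}$, and $S_m=S\cap I_m$. The **second margin** is $\theta=\min_{i\notin S}x_i^\top\hat w>1$, with $\theta=\infty$ if $S=I$.

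**Assumption 3.2 (Non-Degeneracy).** There is exactly one choice of positive coefficients $(\alpha_i)_{i\in S}$ with $\hat w=\sum_{i\in S}\alpha_ix_i$.

**Assumption 3.3 (Loss Shape).** The loss is positive and decreases monotonically to zero. Its derivative is $\beta$-Lipschitz, and $\limsup_{a\to-\infty}\ell'(a)<0$.

Here monotone decrease means $\ell'<0$ everywhere. Soudry et al. and Nacson et al. state this convention explicitly, and JCY use it in their proof. Without it, GD could start at a stationary point.

**Assumption 3.4 (Tight Exponential Tail).** There are $\mu,\bar a>0$ such that $|g(a)-e^{-a}|\le e^{-(1+\mu)a}$ for all $a>\bar a$.

JCY allow different exponents $\mu_+,\mu_-$ in the upper and lower bounds. Taking $\mu=\min\{\mu_+,\mu_-\}$ gives the form above.

### 3.2 Asymptotic Results: Implicit Bias to Joint Max-Margin

**Theorem 3.1.** *Suppose that Assumptions 3.1–3.4 hold, the ordering is cyclic, and*
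$$\eta\le\frac{2}{\beta\sigma_{\max}^2}.\tag{1}$$
*Then, from any initial point,*
$$w_k^{(t)}=\ln(t)\,\hat w+\rho_k^{(t)},\qquad \sup_{t\ge1,\ k\in[0:K-1]}\|\rho_k^{(t)}\|<\infty .\tag{2}$$
*In particular, $w_k^{(t)}/\|w_k^{(t)}\|\to\hat w/\|\hat w\|$.*

The proof is in Appendix C. Theorem 3.2 of JCY has the same assumptions and conclusion, except that it requires
$$\eta<\frac{\phi^2}{2K\beta\sigma_{\max}^3(M\phi+\sigma_{\max})}.$$
That condition implies (1), since $\phi\le\|x_i\|\le\sigma_{\max}$ for every $i$.

**Remark (Loss Convergence).** By (2), every margin is at least $\ln t-O(1)$. Both $g(a)$ and $\ell(a)=\int_a^\infty g$ are at most $2e^{-a}$ for $a>\bar a$. Hence the joint loss and the step lengths are $O(1/t)$. Divergence of the margins and square-summability of the steps, which are inputs to the earlier proof, here follow from the theorem.

## 4 Random-Order Learning of Jointly Separable Tasks

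The one-step estimate behind Theorem 3.1 does not involve the task order. To handle random ordering, we only have to add a vanishing correction to the comparison curve.

**Theorem 4.1.** *Suppose that Assumptions 3.1–3.4 and (1) hold and the ordering is random. Then, from any initial point, (2) holds almost surely.*

The proof is in Appendix D. This contains Theorem 4.2 of JCY, whose condition $\eta<2\phi^2/(\beta\sigma_{\max}^4)$ also implies (1).

## 5 Beyond Non-Degenerate Data and Small Learning Rates

JCY expect directional convergence to hold without Assumption 3.2, as it does for full-batch GD (Soudry et al., 2018). The next theorem confirms this.

**Theorem 5.1.** *Suppose that Assumptions 3.1, 3.3 and 3.4 and condition (1) hold. The following statements hold under cyclic ordering, and almost surely under random ordering.*

1. *For every $k$, we have $w_k^{(t)}/\ln t\to\hat w$.*
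2. *If $\hat w=\sum_{i\in S}\alpha_ix_i$ for some positive coefficients, unique or not, then (2) holds.*

JCY also leave large learning rates open. For full-batch logistic regression, Wu et al. (2023) allow any constant learning rate, assuming that the support vectors have positive coefficients and span the data.

**Theorem 5.2.** *For the logistic loss $\ell(a)=\ln(1+e^{-a})$, Theorems 3.1, 4.1 and 5.1 hold for every $\eta>0$.*

Both proofs are in Appendix E.

## 6 Conclusion

Sequential GD tracks the joint max-margin direction because its distance from an explicit curve increases only by summable amounts. This gives the implicit bias theorem of JCY for both task orderings, and loss convergence follows from it. We have not revisited their other results, which concern loss convergence without a tail assumption, finite-time loss and forgetting bounds, and non-separable tasks.

**Future Works.** On degenerate data, Theorem 5.1 bounds the residual by $o(\ln t)$. It is natural to ask whether a finer comparison curve gives the $O(\ln\ln t)$ bound known for full-batch GD.

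## References

- F. Alvarez and J. Peypouquet. Asymptotic almost-equivalence of abstract evolution systems. arXiv:0904.2157, 2009.
- I. Evron, E. Moroshko, G. Buzaglo, M. Khriesh, B. Marjieh, N. Srebro and D. Soudry. Continual learning in linear classification on separable data. ICML, 2023.
- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
- Z. Ji, M. Dudík, R. E. Schapire and M. Telgarsky. Gradient descent follows the regularization path for general losses. COLT, 2020.
- H. Jung, H. Cho and C. Yun. Convergence and implicit bias of gradient descent on continual linear classification. ICLR, 2025. arXiv:2504.12712.
- M. S. Nacson, N. Srebro and D. Soudry. Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate. AISTATS, 2019.
- M. Schliserman, G. Buzaglo, I. Evron and D. Soudry. Convergence of continual learning in homogeneous deep networks. arXiv:2606.30559, 2026.
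- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. JMLR 19, 2018.
- J. Wu, V. Braverman and J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. NeurIPS, 2023.
- J. Xiao and H. Jia. Ideal paths for approximating logistic gradient descent trajectories at large initialization. arXiv:2610.04142, 2026.

## A Other Related Works

**Implicit Bias for Linear Classification.** Soudry et al. (2018) introduced the logarithmic comparison curve and the equation (5) for its offset. Nacson et al. (2019) extended their analysis to stochastic GD using a correction that depends on future samples. We borrow that device in Appendix D, as JCY do.

Wu et al. (2023) already deduce loss convergence from implicit bias for full-batch logistic regression. They treat the components parallel and orthogonal to $\hat w$ separately, and our function $\Phi$ in Appendix E is a close relative of their potential. Ji et al. (2020) give a short proof of directional convergence for full-batch GD. It uses convexity and monotone descent, and does not give a bounded residual.

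**Nonexpansive Maps.** It is classical that a gradient step on a convex $L$-smooth function is nonexpansive when $\eta\le2/L$. Hardt et al. (2016) use this fact to study stability. Transferring asymptotic behavior between exact and approximate orbits is also standard; see Alvarez and Peypouquet (2009). Xiao and Jia (2026) use nonexpansiveness and reference flows to study logistic GD at large initialization.

In continual classification, Evron et al. (2023) rely on nonexpansive projections. Schliserman et al. (2026) extend the projection viewpoint to homogeneous networks, where nonexpansiveness fails.

## B Brief Overview of Jung et al. (2025) and Comparisons

The proof of Theorem 3.2 in JCY has four main parts. The table shows what happens to each in Appendix C.

| Part of the JCY proof | In this paper |
|---|---|
| Divergence of the margins, via a gradient lower bound, within-cycle drift bounds, a discrete Grönwall inequality and descent over a cycle (their Lemmas E.1–E.3 and Theorem 3.1) | Not needed, since only the comparison point must have large margins |
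| Expansion of task-weighted harmonic sums (their Lemma E.4) | Not needed, since we use one weight $1/j$ throughout cycle $j$ |
| Case analysis of the residual by sign and by time-dependent size thresholds (their Lemma E.5) | Replaced by Lemmas C.1 and C.2 |
| Square-summability of the residual increments | Not needed, since we bound the distance itself and never expand its square |

For random ordering, the descent estimate in JCY treats the current task as uniform conditionally on $w_k^{(t)}$. This is valid for $k=0$, but for $k\ge1$ the iterate already depends on that task. Appendix D works on a fixed sample path and needs no such conditioning.

## C Proofs for Section 3: Cyclic Task Ordering

### C.1 One-Step Analysis

The first lemma says that, relative to a large reference margin $b$, the function $g$ behaves as if it were decreasing. The other margin $a$ is unrestricted.

**Lemma C.1.** *Under Assumptions 3.3 and 3.4, there is $b_0$ such that, for all $b\ge b_0$ and all $a\in\mathbb R$, some $h\in[0,\beta]$ satisfies*
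$$\big|g(a)+h\,(a-b)-e^{-b}\big|\le e^{-(1+\mu)b}.$$

*Proof.* Put $g_\pm(b)=e^{-b}\pm e^{-(1+\mu)b}$. Choose $b_1>\bar a$ so that both $g_\pm$ decrease on $[b_1,\infty)$. On this half-line, $g_-\le g\le g_+$. By Assumption 3.3, $g$ has a positive infimum on $(-\infty,b_1]$. Choose $b_0\ge b_1$ with $e^{-b_0}$ below that infimum. Then, for $b\ge b_0$,
$$g(a)\le g_+(b)\ \text{ if } a\ge b,\qquad g(a)\ge g_-(b)\ \text{ if } a\le b.$$

If $g(a)\in[g_-(b),g_+(b)]$, take $h=0$. Otherwise, either $g(a)>g_+(b)\ge g(b)$ and $a<b$, or $g(a)<g_-(b)\le g(b)$ and $a>b$. In both cases $h=\frac{g(b)-g(a)}{a-b}$ is positive, and $h\le\beta$ because $g$ is $\beta$-Lipschitz. With this choice, $g(a)+h(a-b)=g(b)\in[g_-(b),g_+(b)]$. ∎

For a fixed offset $z\in\mathbb R^d$, define
$$v_m=\eta\sum_{i\in S_m}e^{-x_i^\top z}x_i,\qquad \gamma=\min\{1,\mu,\theta-1\}>0 .$$

**Lemma C.2.** *Suppose that Assumptions 3.1, 3.3 and 3.4 and condition (1) hold. Let $u=\ln(s)\hat w+z+\xi$, where $\|\xi\|\le1$ and $s$ is sufficiently large. Then, for every task $m$ and every $w\in\mathbb R^d$,*
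$$\Big\|T_m(w)-\Big(u+\frac{v_m}{s}\Big)\Big\|\le\|w-u\|+O\Big(\frac{\|\xi\|}{s}+s^{-1-\gamma}\Big).$$
*Neither the threshold for $s$ nor the implied constant depends on $w$, $\xi$ or $m$.*

*Proof.* All margins of $u$ are at least $\ln s-O(1)$, so they exceed $b_0$ for large $s$. Lemma C.1 with $a=x_i^\top w$ and $b=x_i^\top u$ gives $h_i\in[0,\beta]$ such that
$$g(x_i^\top w)=-h_i\,x_i^\top(w-u)+e^{-x_i^\top u}+O(s^{-1-\mu}),$$
uniformly in $w$. Writing $H=\sum_{i\in I_m}h_ix_ix_i^\top$, we obtain
$$T_m(w)-u=(\mathrm{Id}-\eta H)(w-u)+\eta\sum_{i\in I_m}e^{-x_i^\top u}x_i+O(s^{-1-\mu}).\tag{3}$$
By (1), $0\preceq\eta H\preceq\eta\beta XX^\top\preceq2\,\mathrm{Id}$. Hence $\|\mathrm{Id}-\eta H\|\le1$.

Finally,
$$e^{-x_i^\top u}=s^{-x_i^\top\hat w}\,e^{-x_i^\top(z+\xi)}=
\begin{cases}e^{-x_i^\top z}/s+O(\|\xi\|/s),& i\in S,\\ O(s^{-\theta}),& i\notin S.\end{cases}$$
So the middle term on the right of (3) equals $v_m/s+O(\|\xi\|/s+s^{-1-\gamma})$. ∎

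### C.2 Directional Convergence Analysis (Proof of Theorem 3.1)

For $j\ge1$, let $u_j=\ln(j)\hat w+z$ and $D_j=\|w_0^{(Mj)}-u_j\|$.

During cycle $j$, start a comparison point at $u_j$, and move it by $v_m/j$ whenever the algorithm takes a step on task $m$. This point stays within $O(1/j)$ of $u_j$. For large $j$, Lemma C.2 with $s=j$ shows that each of the $MK$ steps increases its distance from the iterate by at most $O(j^{-1-\gamma})$.

The comparison point ends the cycle at $u_j+\frac Kj\sum_mv_m$, while $u_{j+1}=u_j+\hat w/j+O(j^{-2})$. Therefore
$$D_{j+1}\le D_j+\frac1j\Big\|\hat w-K\sum_mv_m\Big\|+O(j^{-1-\gamma}).\tag{4}$$

We now choose $z$. The support vectors are linearly independent, since adding a small multiple of a linear dependence to $(\alpha_i)$ would contradict the uniqueness in Assumption 3.2. We can therefore prescribe the numbers $x_i^\top z$ for $i\in S$ so that
$$\eta K\,e^{-x_i^\top z}=\alpha_i\qquad(i\in S).\tag{5}$$
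Then $K\sum_mv_m=\hat w$, so the middle term of (4) vanishes. Since $\sum_jj^{-1-\gamma}<\infty$, the sequence $D_j$ is bounded.

The same comparison shows that every iterate $w_k^{(t)}$ in cycle $j=\lfloor t/M\rfloor$ is within $D_j+O(1/j)$ of $u_j$. As $\ln t-\ln j$ is bounded, (2) follows. ∎

## D Proofs for Section 4: Random Task Ordering

**Proof of Theorem 4.1.** Fix $z$, put $\bar v=\frac1M\sum_mv_m$, and define, for $t\ge1$,
$$\xi_t=K\sum_{s\ge t}\frac{\bar v-v_{m_s}}{s}.$$
By Kolmogorov's convergence theorem, a series of independent mean-zero random vectors with summable second moments converges almost surely and in $L^2$. Thus $\xi_t$ is well defined, $\xi_t\to0$ almost surely, and $\mathbb E\|\xi_t\|^2=O(1/t)$. It follows that
$$\mathbb E\sum_{t\ge1}\frac{\|\xi_t\|}{t}=\sum_{t\ge1}O(t^{-3/2})<\infty .$$
Fix a task sequence in the probability-one event on which $\xi_t\to0$ and $\sum_t\|\xi_t\|/t<\infty$.

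Let $u_t=\ln(t)\hat w+z+\xi_t$ and $D_t=\|w_0^{(t)}-u_t\|$. By the definition of $\xi_t$,
$$u_{t+1}=u_t+\frac{Kv_{m_t}}t+\frac{\hat w-K\bar v}{t}+O(t^{-2}).$$
For large $t$, apply Lemma C.2 with $s=t$, $w=w_k^{(t)}$ and $u=u_t+kv_{m_t}/t$, for $k=0,\dots,K-1$. In each application $\xi=\xi_t+O(1/t)$. We obtain
$$D_{t+1}\le D_t+\frac{\|\hat w-K\bar v\|}{t}+O\Big(\frac{\|\xi_t\|}t+t^{-1-\gamma}\Big),\tag{6}$$
and also $\|w_k^{(t)}-u_t\|\le D_t+O(1/t)$.

Choose $z$ as in (5), with $\eta K/M$ in place of $\eta K$. Then $K\bar v=\hat w$, and the remaining errors in (6) are summable. Hence $D_t$ is bounded, which gives (2). ∎

## E Proofs for Section 5: Degenerate Data and Large Learning Rates

### E.1 Degenerate Data (Proof of Theorem 5.1)

Let $c=\eta K$ for cyclic ordering and $c=\eta K/M$ for random ordering. The Karush–Kuhn–Tucker conditions for $\hat w$ give $\hat w=\sum_{i\in S}\alpha_ix_i$ with $\alpha_i\ge0$. Define
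$$\Phi(z)=\sum_{i\in S}\big(\alpha_i\,x_i^\top z+c\,e^{-x_i^\top z}\big),\qquad\text{so that}\qquad \nabla\Phi(z)=\hat w-c\sum_{i\in S}e^{-x_i^\top z}x_i .$$
Inequalities (4) and (6) were derived for arbitrary $z$ and without Assumption 3.2. The norm in their middle term is $\|\nabla\Phi(z)\|$. Summing them gives, for each fixed $z$ (almost surely, under random ordering),
$$\|w_k^{(t)}-\ln(t)\hat w\|\le\|\nabla\Phi(z)\|\ln t+O(1).\tag{7}$$
The $O(1)$ term may depend on $z$, the initial point and the task sequence.

Each summand of $\Phi$ is bounded below. Hence, for each integer $n\ge1$, the function $\Phi(z)+\|z\|^2/(2n)$ has a minimizer $z_n$. Stationarity and comparison with $z=0$ give
$$\|\nabla\Phi(z_n)\|^2=\frac{\|z_n\|^2}{n^2}\le\frac{2\,(\Phi(0)-\inf\Phi)}{n}.$$
Apply (7) to the countably many $z_n$. Dividing by $\ln t$, letting $t\to\infty$ and then letting $n\to\infty$ proves part 1.

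If all $\alpha_i$ are positive, the $i$-th summand of $\Phi$ tends to infinity as $|x_i^\top z|\to\infty$. Thus $\Phi$ is coercive on the span of the support vectors. It depends only on the projection of $z$ onto that span, so it attains its minimum. Applying (7) at a minimizer proves part 2. ∎

### E.2 Large Learning Rates (Proof of Theorem 5.2)

The logistic loss satisfies Assumptions 3.3 and 3.4, with $g(a)=1/(1+e^a)\in(0,1)$ and $|g'(a)|\le e^{-a}$. For $b>0$ and $a\ne b$, we have
$$\frac{|g(a)-g(b)|}{|a-b|}\le\frac2b .$$
Indeed, if $a\le b/2$, the numerator is at most $1$ and the denominator is at least $b/2$. If $a>b/2$, the mean value theorem bounds the quotient by $e^{-b/2}\le2/b$.

Given $\eta>0$, enlarge $b_0$ in Lemma C.1 so that $b_0\ge\eta\sigma_{\max}^2$. The number $h$ constructed there is either zero or such a quotient, so $h\le2/(\eta\sigma_{\max}^2)$. Consequently $0\preceq\eta H\preceq2\,\mathrm{Id}$ still holds in Lemma C.2. This was the only use of (1) in the proofs above. ∎
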